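# Local strong unimodularity by least slacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gerards and Sebő showed that a totally dual integral system with an integral matrix, describing a full-dimensional polyhedron, is locally strongly unimodular in each vertex. We give a short direct proof. Along a chain of faces, choose inequalities of least positive slack. A single application of total dual integrality shows that they have determinant ±1.

*Key words:* Total dual integrality, unimodularity, chains of faces, Hilbert bases.

## 1. Introduction

A theorem of Gerards and Sebő [4] links two tools for proving polyhedra integral: the total dual integrality of Edmonds and Giles [3] and the local strong unimodularity of Hoffman and Oppenheim [7]. This note gives a simpler proof of that theorem. Our polyhedral terminology is that of Schrijver [8].

Throughout, $A\in\mathbb Z^{m\times n}$, $b\in\mathbb Q^m$ and $P:=\{x\in\mathbb Q^n\mid Ax\le b\}$. The system $Ax\le b$ is *totally dual integral* (TDI) if, whenever $w\in\mathbb Z^n$ and the program $\min\{yb\mid yA=w,\ y\ge0\}$ has an optimal solution, it has an integral one.

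For $x_0\in P$, let $A(x_0)$ consist of the rows of $A$ whose inequalities are tight at $x_0$. The system is *locally strongly unimodular* in a vertex $x_0$ if some $n$ rows of $A(x_0)$ have determinant $\pm1$.

**Theorem 1** (Gerards and Sebő [4]). *If $Ax\le b$ is TDI, with $A$ integral, and $P$ has dimension $n$, then the system is locally strongly unimodular in each vertex of $P$.*

We prove this in Section 3, after two standard observations in Section 2.

The only earlier proof that we have found in the literature is the original one. It passes to the Hilbert basis formed by the tight rows and uses induction on the rank of its pointed cone. Each step makes the cone full-dimensional by a unimodular transformation and then descends to a facet. The key lemma supplies a generator at lattice distance one from that facet. It is proved by solving a diophantine equation and translating the solution into the cone. One can instead run the induction by factoring out an extreme ray. This variant, for which we know no reference and claim no credit, still changes the lattice at each step, and it must carry both pointedness and the Hilbert basis property to the quotient.

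Our proof asks for a row of *least positive slack* in place of a row at lattice distance one. Such a row exists because $A$ has finitely many rows, so the key lemma is not needed. Nor are the changes of lattice, the pointedness argument, or the induction on Hilbert bases. All $n$ rows are chosen at once, in the given coordinates.

The descent through faces and the reduction of coefficients modulo 1 are already in [4], where the faces are those of the cone of tight rows. Minimizing a leading coordinate is the classical way to construct a triangular lattice basis (see Cassels [2, Chapter I]). Thompson [9, Theorem 1.12] constructs, by induction, lattice coordinates adapted to a chain of faces of a monoid. Slacks on consecutive faces occur in the tilt constraints of Guenin and Tunçel [6], and Alghasi, Guenin and Tunçel [1] use chains of faces to obtain dyadic optimal solutions.

**Remarks.** The same proof applies at any point and in any dimension. An *implicit equality* is an inequality of the system that is tight on all of $P$.

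**Theorem 2.** *Let $Ax\le b$ be TDI, with $A$ integral. Let $x_0\in P$, let $F$ be the smallest face containing $x_0$, and suppose $r:=\dim P-\dim F\ge1$. Then $A(x_0)$ has $r$ rows, none belonging to an implicit equality, whose $r\times r$ subdeterminants have g.c.d. $1$.*

If $P$ is full-dimensional, then $r$ is the rank of $A(x_0)$, and Theorem 2 is the extension to arbitrary faces stated in the Remarks of [4]. Taking $b=0$ and $x_0=0$, with the rows of $A$ forming a Hilbert basis of a pointed cone, gives the Hilbert basis form of the theorem, statement (2) of [4].

For polyhedra of lower dimension, the Remarks of [4] take $r$ to be the rank of the tight rows that are not implicit equalities. That value can be too large. Consider the system
$$\xi\le0,\qquad -\xi\le0,\qquad \eta\le0,\qquad 2\xi+\eta\le0 .$$
It is TDI, since $b=0$ and every integral vector in the cone of its rows is a non-negative integral combination of the first three. The rows that are not implicit equalities are $(0,1)$ and $(2,1)$. Both are tight at the origin, and they have rank $2$ but determinant $-2$. Theorem 2 gives the correct value $r=1$. The example does not affect Theorem 1.

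## 2. Tight rows

Fix $x_0\in P$, and let $H$ be the set of rows of $A(x_0)$. Let $F$ be the smallest face containing $x_0$, and put $r:=\dim P-\dim F$. In the situation of Theorem 1 we have $F=\{x_0\}$ and $r=n$.

The first observation goes back to Giles and Pulleyblank [5].

(1) *If $Ax\le b$ is TDI, then every integral vector $w$ that is a non-negative combination of members of $H$ is a sum of members of $H$, with repetitions allowed.*

Indeed, if $y\ge0$ and $yA=w$, then $yb=wx_0+y(b-Ax_0)\ge wx_0$, with equality exactly when $y$ uses only tight rows. The given combination attains equality. Hence an integral optimal $y$ exists, and it too uses only tight rows.

The second observation holds for every system.

(2) *There are $d_1,\dots,d_r\in\mathbb Q^n$ such that $hd_j\ge0$ for all $h\in H$ and all $j$, and such that each of the sets*
$$H_k:=\{h\in H\mid hd_j=0\text{ for all }j<k,\ \ hd_k>0\}\qquad(k=1,\dots,r)$$
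*is non-empty.*

Recall that a proper face of a polyhedron lies in a facet, whose dimension is one less than that of the polyhedron [8, Sections 8.3 and 8.4]. So there is a chain of faces $F=F_0\subsetneq F_1\subsetneq\dots\subsetneq F_r=P$. Take any $x_k\in F_k\setminus F_{k-1}$ and put $d_k:=x_0-x_k$. For $h\in H$, the number $hd_k$ is the slack of its inequality at $x_k$, so it is non-negative. Since $x_k\notin F_{k-1}$, some inequality is tight on $F_{k-1}$ but not at $x_k$. Its row lies in $H_k$, because $x_0,\dots,x_{k-1}\in F_{k-1}$.

## 3. Proof of Theorem 1

Let $x_0$ be a vertex, so that $r=n$. For $k=1,\dots,r$, choose $h_k\in H_k$ with $h_kd_k$ as small as possible. The matrix $(h_id_j)$ is triangular with positive diagonal, so $h_1,\dots,h_r$ are linearly independent. We claim:

(3) *If $w=\sum_{i=1}^r\lambda_ih_i$ is integral, then all $\lambda_i$ are integers.*

Subtracting $\sum_i\lfloor\lambda_i\rfloor h_i$, we may assume that $0\le\lambda_i<1$ for all $i$. Suppose some coefficient is non-zero, and let $\lambda_k$ be the first. Then
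$$wd_j=0\quad(j<k),\qquad 0<wd_k=\lambda_k\,h_kd_k<h_kd_k .$$
By (1), $w$ is a sum of members of $H$, and these are non-negative on every $d_j$. So all the summands vanish on $d_1,\dots,d_{k-1}$, and some summand $h$ satisfies $0<hd_k\le wd_k$. Thus $h\in H_k$ and $hd_k<h_kd_k$, contrary to the choice of $h_k$. This proves (3).

Apply (3) to the $n$ unit vectors. It shows that the integral matrix with rows $h_1,\dots,h_n$ has an integral inverse. Its determinant is therefore $\pm1$. ∎

**Proof of Theorem 2.** The choice of $h_1,\dots,h_r$, their independence and the proof of (3) did not use $r=n$ or that $x_0$ is a vertex. No $h_k$ belongs to an implicit equality, since $h_kd_k>0$. Finally, for an integral matrix $M$ of full row rank, the maximal subdeterminants have g.c.d. $1$ if and only if $\lambda$ is integral whenever $\lambda M$ is [8, Corollary 4.1c]. For the matrix with rows $h_1,\dots,h_r$, this condition is (3). ∎
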